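# Lower Bounds for Learning Monotone DNF over Few Variables, and the Talagrand DNF Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-term monotone DNF over $N=O(\log s)$ variables can be learned in time $\mathrm{poly}(s)$ by reconstructing its truth table. We show that for Statistical Query algorithms under the uniform distribution, polynomial-time learning ends exactly there: it is impossible whenever $N=\omega(\log s)$. Once $N=\omega(\log^2 s)$, even a certain accuracy $\frac12+o(1)$ cannot be reached. Lower bounds with polylogarithmically many variables were previously known only at depth 3 and above.

We use the construction to address a question of Lee (COLT 2010) about *Talagrand DNF formulas*, which have $n$ monotone terms of length $\log n$ over $\log^2 n$ variables. Learning them to constant error has Statistical Query complexity $n^{\Omega(\log\log n/\log\log\log n)}$, close to the cost $n^{O(\log\log n)}$ of exhaustive search. In contrast, we learn a random Talagrand DNF in polynomial time. The lower bounds rest on a way of hiding many overlapping copies of one small formula, and on a hardness amplification step that adds neither depth nor variables.

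## 1 Introduction

**Motivation.** Whether monotone DNF formulas can be learned efficiently from uniform random examples is a long-standing question. Feldman, Lee and Servedio [4] came within one level of a negative answer in the Statistical Query model. They proved a superpolynomial lower bound for monotone formulas of depth 3, using only polylogarithmically many variables.

Lee [10] then singled out a depth-2 problem at the same scale. For $n$ a power of two, a *Talagrand DNF* is an OR of $n$ monotone terms, not necessarily distinct, each of length exactly $\log n$, over $\log^2 n$ variables. Random formulas of this shape were introduced by Talagrand [13] and are very sensitive to noise [11]. Lee asked whether the class is learnable in polynomial time, preferably in the worst case and otherwise for a random formula. Behind this lies a more general question: over how many variables can $s$-term monotone DNF be learned in time $\mathrm{poly}(s)$?

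**Statistical Query learning.** In Kearns' Statistical Query (SQ) model [9], a learner for $f:\{0,1\}^N\to\{0,1\}$ submits functions $\xi:\{0,1\}^N\times\{0,1\}\to[-1,1]$. For each it receives $\mathbf E[\xi(x,f(x))]$ up to an adversarial error $\tau$, the *tolerance*. Throughout, $x$ is uniform. A learner has *complexity* $t$ if it makes at most $t$ queries, each of tolerance at least $1/t$. It must succeed with probability $2/3$ for every target and every valid oracle. Our lower bounds place no restriction on its computation or on the form of its hypothesis.

**Background on learning monotone DNF.** Two classical algorithms serve as benchmarks. Following Verbeurgt [14], one can list all terms of length at most $\log(2s/\epsilon)$ and keep those that almost imply $f$. For $\epsilon\ge1/s$ and $N\ge2\log s$ this has complexity $s^{O(\log(N/\log s))}$. Bshouty and Tamon [2] learn any monotone function with complexity $N^{O(\sqrt N/\epsilon)}$. For constant $\epsilon$, this is $\mathrm{poly}(s)$ when $N=O((\log s/\log\log s)^2)$.

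For general DNF, SQ lower bounds come from parities [1]. For monotone DNF, a superpolynomial lower bound was obtained only recently, by Foroughmand-Araabi and Goliaei [5]. To rule out a given polynomial, their construction uses $s^{\Omega(1)}$ relevant variables, so it does not apply to the questions above.

**Our Results: Hardness with Few Variables.** We show that neither classical algorithm can be improved by much.

**Theorem 1.1** *There are constants $C,c>0$ such that the following holds. Let $C\log s\le N\le2^{c\sqrt{\log s}}$ and put $R=N/\log s$. Each of the following tasks requires SQ complexity at least $s^{c\log R/\log\log R}$:*

*(a) learning $s$-term monotone DNF over $N$ variables to error $1/\log s$;*

*(b) if $N\ge\log^2s$, learning the same class to accuracy $\frac12+C\log s/\sqrt N$.*

The exponent is within a factor $O(\log\log R)$ of Verbeurgt's. Since irrelevant variables can be added freely, the theorem locates two thresholds.

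**Corollary 1.2** *Let $N=N(s)\le s$. The class of $s$-term monotone DNF over $N$ variables has SQ complexity $\mathrm{poly}(s,1/\epsilon)$ if and only if $N=O(\log s)$. For each constant $0<\epsilon<\frac12$, its complexity is polynomial if $N=O((\log s/\log\log s)^2)$ and superpolynomial if $N=\omega(\log^2s)$.*

Theorem 1.1 also brings the depth-4 result of [4] down to depth 2. Given $\gamma<\frac12$, take $\log s=(\log n)^\alpha$ with $\max\{2\gamma,\frac23\}<\alpha<1$, and take $N$ as large as allowed. Then $n^{o(1)}$-term monotone DNF cannot be learned to accuracy $\frac12+2^{-(\log n)^\gamma}$ with complexity $\mathrm{poly}(n)$.

Lee's class is more rigid, since it fixes the length of the terms and ties their number to that length. Our construction meets these constraints exactly.

**Theorem 1.3** *There is a constant $\epsilon_0>0$ such that learning Talagrand DNF formulas to error $\epsilon_0$ requires SQ complexity $n^{\Omega(\log\log n/\log\log\log n)}$.*

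**Theorem 1.4** *There is a $\mathrm{poly}(n,1/\epsilon)$-time SQ algorithm that learns a Talagrand DNF with independent uniform terms to error $\epsilon$, with probability $1-O(1/n)$ over the formula.*

Statistical queries can be simulated from examples, so Theorem 1.4 answers Lee's average-case question. Theorem 1.3 answers the worst-case question for SQ algorithms. We make no claim about arbitrary algorithms that use random examples.

**The construction.** Let $w$ be the term length. We build a rarely satisfied monotone DNF $g$, called the *gate*, with a factorization
$$1-g=e^{-\mu P}(1+h).$$
Here $\mu$ is tiny, $P$ has low degree $r$, and $h$ has almost no Fourier weight up to a much larger degree $k$. The gate is a random DNF of width $w$, together with correcting terms of very small relative weight.

We then take the OR of many overlapping copies of $g$. The factors $e^{-\mu P}$ multiply to the exponential of a single degree-$r$ polynomial. That polynomial has far fewer coefficients than there are copies. We can therefore give it to the learner while the positions of the copies remain well spread. The factors $1+h$ then escape every statistical query.

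**Relation to previous work.** The closest work is [5], which places rare gates on the blocks of a hidden partition. There the zero set of a gate looks like a product distribution on any constant number of coordinates. Two ingredients of our gate appear in [5]: mixing components of the form "one term AND a pool of terms" to shape its average behavior, and then calibrating its individual Fourier coefficients.

With few variables there is no room for many disjoint blocks, and Fourier coefficients must be controlled up to a degree nearly linear in $w$. The new ingredients are the visible polynomial $P$, the argument for overlapping copies, and a calibration that reaches this degree using only short terms.

Comparing the target with a real-valued reference function is the idea behind strong SQ dimension [3, 4]. Lemma 2.2 is a standard argument of this kind. Our amplification step is a hybrid argument in the spirit of [4, Lemma 4.6]. The conditioning step in Section 3 is the restriction to a blockwise-dense source of Göös et al. [6]. Theorem 1.4 detects terms through Fourier coefficients of their subsets, as Jackson et al. [7] do for formulas with many variables, and it grows those subsets greedily as in [8].

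**Organization.** Section 2 gives the lower-bound criterion and fixes parameters. Section 3 constructs a hard family of rarely satisfied formulas. Section 4 amplifies its hardness and proves Theorem 1.1. Section 5 treats Talagrand DNF.

## 2 The Statistical Query Model and Masked Functions

Logarithms are base 2, and norms and inner products refer to the uniform distribution. We write $x^T=\prod_{i\in T}x_i$, $\chi_S=\prod_{i\in S}(2x_i-1)$, $\hat f(S)=\langle f,\chi_S\rangle$ and $t^+=\max\{t,0\}$. The *weight* of a list of terms is $\sum_T2^{-|T|}$.

**Definition 2.1** *A random Boolean function $F$ is* $\eta$-masked *by a fixed function $\psi:\{0,1\}^N\to[0,1]$ if every fixed $q:\{0,1\}^N\to[-1,1]$ satisfies*
$$\mathbf E_F\,|\langle q,F-\psi\rangle|\le\eta.$$
*The* uncertainty *of $\psi$ is $\mathrm{unc}(\psi)=\mathbf E\min\{\psi,1-\psi\}$.*

Adding irrelevant variables preserves masking, since $q$ can be averaged over them.

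**Lemma 2.2** *Let $F$ be $\eta$-masked by $\psi$, where $\eta<10^{-3}$. No SQ algorithm of complexity $\eta^{-1/3}$ learns the support of $F$ to error less than $\mathrm{unc}(\psi)-\eta^{1/3}$.*

**Proof:** The true value of a query $\xi$ is $\mathbf E[\xi(x,0)]+\langle\xi(\cdot,1)-\xi(\cdot,0),F\rangle$. Define its reference value by replacing $F$ with $\psi$. The oracle returns the reference value whenever that is valid, and the true value otherwise.

Fix the learner's coins and run it on reference values. The resulting queries and hypothesis $H$ do not depend on $F$. By Markov's inequality each reference value is invalid with probability at most $2\eta^{2/3}$. Hence the actual run differs from this one with probability at most $2\eta^{1/3}$.

The error of $H$ is $\mathbf EH+\langle1-2H,F\rangle$. With $\psi$ in place of $F$ this is at least $\mathrm{unc}(\psi)$. The two quantities differ by more than $\eta^{1/3}$ with probability at most $\eta^{2/3}$. So the average success probability is at most $3\eta^{1/3}<2/3$. □

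### 2.1 Parameters

Fix integers $w,N$ and put $\lambda=\lfloor\log(N/w)\rfloor$. We assume
$$\lambda_0\le\lambda\le\sqrt w/200,\tag{1}$$
where $\lambda_0$ is a sufficiently large absolute constant. Define
$$k=\Big\lfloor\frac{w}{1500\lceil\log\lambda\rceil}\Big\rfloor,\quad d=5k\lceil\log\lambda\rceil,\quad r=\lceil d/\lambda\rceil,\quad a=\lfloor w/2\rfloor,\quad m=\lambda^4k,$$
$$M=\lfloor N/m\rfloor,\quad D=2^d,\quad U=2^{\lfloor r/40\rfloor},\quad\mu=D^{-50},\quad\zeta=D^{-100\lambda}.$$
The gate will have $m$ variables. Formula sizes will be fixed powers of $D$, while the lower bound will be $2^{\Omega(\lambda k)}$.

We have $w/600\le d\le w/300$, so $\lambda k=\Theta(w\lambda/\log\lambda)$, and every fixed power of $D$ is $2^{o(\lambda k)}$ as $\lambda\to\infty$. Also $r=\Theta(w/\lambda)$, $r\ge\max\{66\lambda,\sqrt w/3\}$ and $w^2/m=O(w\log\lambda/\lambda^4)$. These give the following estimates, which we use freely:
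$$\binom m{\le k},\ \ 16^k,\ \ U^{10},\ \ 3(2ew/r)^r\ \le\ D,\qquad\quad2^\lambda,\ \ w^3,\ \ m,\ \ e^{w^2/m}\ \le\ U,$$
$$r\le k,\qquad150d\le a\le300d,\qquad2^\lambda/\lambda^4\le M\le2^\lambda,\qquad mM\ge N/2.$$

## 3 A Masked Family of Rarely Satisfied Monotone DNF

This section contains the main construction.

**Theorem 3.1** *Assume (1). There are an integer $K\in[D^9,D^{10}]$, a function $\Psi:\{0,1\}^N\to[-D,D]$ and a random monotone DNF $F$ such that:*

1. *$F$ is $2^{-\lambda k/7}$-masked by $1-\exp(-K\mu\Psi^+)$.*
2. *$F$ always consists of at most $1.1K\mu2^w$* main terms *of length exactly $w$, and* auxiliary terms *of length at most $w$ and total weight at most $K\mu/U$.*
3. *$\Pr[\Psi\ge1/D]\ge\frac12$, $\ |\mathbf E\Psi-1|\le1/U$, and $\|\Psi-1\|_2\le2\sqrt{e^{2w^2/N}-1}+2/U$.*

For functions on $\{0,1\}^m$, let $\Pi$ be the orthogonal projection onto degree at most $k$. Note that $\|\Pi f\|_2\le\sqrt D\|f\|_1$. Let $Y(x)=2^w\Pr_T[x^T=1]$, where $T$ is a uniform $w$-subset of $[m]$. Thus $\mathbf EY=1$. The next lemma supplies the gate; we prove it in Sections 3.1 and 3.2.

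**Lemma 3.2** *There are a monotone DNF $g$ and a polynomial $P$ of degree at most $r$, both on $\{0,1\}^m$, such that:*

*(a) $|P|\le D$, $\ \Pr[P<1/D]\le\zeta$, and $\|P-Y\|_2\le1/U$.*

*(b) $g$ consists of at most $1.1\mu2^w$ main terms of length exactly $w$, and auxiliary terms of length at most $w$ and total weight at most $\mu/U$.*

*(c) The function $h=(1-g)e^{\mu P}-1$ satisfies $\|\Pi h\|_2\le D^{-20\lambda}$.*

**Proof of Theorem 3.1:** Arrange $mM$ of the variables in $m$ rows of length $M$. A *placement* $\sigma\in[M]^m$ selects one variable from each row, giving a string $x_\sigma\in\{0,1\}^m$.

*Choosing the placements.* Consider tuples of $D^{10}$ placements. Since $P$ has degree at most $r$, the function $\sum_jP(x_{\sigma_j})$ is determined by how many placements take each possible value on each set of $r$ rows. There are $\binom mrM^r\le D^3$ such counts. So some set $\Omega$ of tuples, of density at least $(D^{10}+1)^{-D^3}\ge2^{-D^4}$, yields one and the same function.

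Choose an index set $I_0$, maximal under inclusion, for which some value of $(\sigma_j)_{j\in I_0}$ has probability at least $(2M^{-m})^{|I_0|}$ in $\Omega$. The empty set qualifies. Any value has probability at most $2^{D^4}M^{-m|I_0|}$, so $|I_0|\le D^4$. Condition on that value and discard the indices in $I_0$. This leaves a random tuple $(\sigma_1,\dots,\sigma_K)$ with two properties:

* The function $\Psi(x)=\frac1K\sum_jP(x_{\sigma_j})$ is the same for every outcome.
* By maximality, any nonnegative function of $i$ of the placements has expectation at most $2^i$ times its expectation under independent uniform placements. We call this *domination*.

Set $F(x)=\bigvee_jg(x_{\sigma_j})$. Item 2 follows from Lemma 3.2(b).

*Masking.* Write $\Phi=K\mu\Psi$, $h_j=h(x_{\sigma_j})$ and $h_I=\prod_{j\in I}h_j$. Then $1-F=e^{-\Phi}\prod_j(1+h_j)$. Expand the product, and group the sets of size at least $\lambda$ by their first $\lambda$ elements:
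$$1-F-e^{-\Phi}=e^{-\Phi}\sum_{1\le|I|<\lambda}h_I\;+\;\sum_{|I|=\lambda}h_I\,e^{-\Phi}\prod_{j>\max I}(1+h_j).\tag{2}$$
We have $0\le1+h_j\le e^{\mu D}$ and $K\mu D\le D^{-39}$. So the factor multiplying each $h_I$ lies in $[0,2]$.

To bound the first sum, fix $q$ with $|q|\le1$ and put $q'=qe^{-\Phi}$. This is a *fixed* function with $\|q'\|_2\le2$. Suppose for the moment that $\sigma_1,\dots,\sigma_i$ are independent and uniform, with $i<\lambda$. For $S_1,\dots,S_i\subseteq[m]$, the product $\prod_j\chi_{S_j}(x_{\sigma_j})$ is a random character $\chi_V$.

If a row belongs to $t$ of the sets $S_j$, the part of $V$ in that row is the symmetric difference of $t$ uniform singletons. By Fourier inversion and Khintchine's inequality (see [12, Chapter 9]), it takes any given value with probability at most
$$\mathbf E\Big|\frac{\varepsilon_1+\dots+\varepsilon_M}{M}\Big|^t\le(\lambda/M)^{t/2},$$
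where the $\varepsilon$'s are independent uniform signs. The rows are independent. With $\vartheta=(\lambda/M)^{1/4}$, Cauchy–Schwarz and Parseval therefore give
$$\mathbf E|\widehat{q'}(V)|\le\|q'\|_2\max_{V_0}\Pr[V=V_0]^{1/2}\le2\vartheta^{\sum_j|S_j|}.$$
Expanding each $h_j$ in characters, we obtain
$$\mathbf E|\langle q',h_1\cdots h_i\rangle|\le2\Big(\sum_S|\hat h(S)|\vartheta^{|S|}\Big)^i.$$
By Lemma 3.2(c), $|h|\le1$ and the bound $\binom m\ell\le(e\lambda^4)^\ell$ for $\ell>k$, the inner sum is at most
$$D^{1/2-20\lambda}+\sum_{\ell>k}(e\lambda^4\vartheta)^\ell\le2^{-\lambda k/5}.$$
By domination, the first sum in (2) has expected absolute correlation with $q$ at most $2\sum_{i\ge1}(2K2^{-\lambda k/5})^i\le2^{-\lambda k/6}$.

For the second sum, note that $\mathbf E|h|=2\mathbf Eh^+-\mathbf Eh\le D^{-48}$. Let $t_j$ be the number of variables that $\sigma_j$ shares with earlier placements. Whatever values these variables take, the average of $|h_j|$ over its other variables is at most $2^{t_j}D^{-48}$. Integrate from the last placement to the first. For independent uniform placements this gives
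$$\mathbf E\|h_1\cdots h_\lambda\|_1\le D^{-48\lambda}\,\mathbf E2^{\sum_jt_j}\le D^{-48\lambda}(1+\lambda/M)^{m\lambda}\le D^{-47\lambda}.$$
By domination, the second sum has expected $L_1$ norm at most $2(2KD^{-47})^\lambda\le D^{-\lambda}$.

Finally, $\Psi\ge1/D$ outside a set of measure $K\zeta$, by Lemma 3.2(a). So $\|e^{-\Phi}-e^{-\Phi^+}\|_1\le K\zeta$. Adding the three bounds proves item 1.

*The moments of $\Psi$.* The first claim of item 3 was just shown. Let $\bar Y=\frac1K\sum_jY(x_{\sigma_j})$. For every outcome, $\mathbf E\bar Y=1$ and $\|\Psi-\bar Y\|_2\le1/U$. This proves the second claim.

For independent uniform $w$-subsets $T,T'$ of $[m]$ and any $t\ge0$,
$$\mathbf E(1+t)^{|T\cap T'|}=\mathbf E_T\sum_{S\subseteq T}t^{|S|}\Pr[S\subseteq T']\le(1+tw/m)^w.\tag{3}$$
Moreover,
$$\mathbf E_x[Y(x_\sigma)Y(x_{\sigma'})]-1=\mathbf E_{T,T'}\,2^{|\{i\in T\cap T':\,\sigma(i)=\sigma'(i)\}|}-1\ge0.$$
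By (3), this is at most $U$ when $\sigma=\sigma'$. Its average over independent uniform $\sigma,\sigma'$ is at most $e^{w^2/(mM)}-1$. Domination now gives
$$\mathbf E\|\bar Y-1\|_2^2\le U/K+4(e^{2w^2/N}-1).$$
Some outcome satisfies this bound, and the triangle inequality proves the last claim. □

### 3.1 The average behavior of the gate

For $x\in\{0,1\}^m$ put $v=2|x|/m$ and $y=v^a$. Then $Y$ is a polynomial in $v$:
$$Y=\prod_{i=0}^{w-1}\frac{vm-2i}{m-i}.$$
Call $x$ *central* if $1/U\le y\le U$. This holds whenever $|v-1|\le(\ln U)/(2a)=\Theta(1/\lambda)$. By Hoeffding's inequality,
$$\Pr[x\text{ is not central}]\le e^{-\Omega(\lambda^2k)}\le\zeta.\tag{4}$$

The next lemma shows that on central inputs, a small nonnegative addition turns $Y$ into a polynomial of degree $r$, to very high precision.

**Lemma 3.3** *There are a polynomial $P(v)$ of degree at most $r$ with $|P|\le D$ on $[0,2]$, a number $c_0\in[U^{-6},U^{-5}]$ and a continuous $\nu:[0,U^2]\to[0,2U^{-10}]$ such that*
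$$\Lambda:=Y+c_0y+y\int_0^{U^2}(1-e^{-zy})\,\nu(z)\,dz$$
*satisfies $|\Lambda-P|\le\zeta$ on central inputs.*

**Proof:** Put $t=v-1$. The coefficients of $Y+U^{-5}y$ in $t$ are nonnegative and at most those of $2(1+2t)^w$. Let $P_0$ be its truncation to degree $r$, and let $P=P_0-U^{-10}$. For $|t|\le1$ we have $|P|\le3(2ew/r)^r\le D$.

The remainder $\mathcal E=P_0-Y-U^{-5}y$ satisfies $|\mathcal E|\le2^{1-r}(1+4|t|)^w$ for all complex $t$. Regard $\mathcal E$ as an analytic function of $y$ on $\operatorname{Re}y>0$, using the principal branch of $v=y^{1/a}$. There $1+4|t|\le(1+|t|)^4\le e^{4|\ln y|/a}$, and $4w/a\le9$. Hence
$$|\mathcal E(y)|=O(U^{-40})\cdot\max\{|y|,1/|y|\}^9.$$

Define
$$\omega(y)=1-\Big(\frac y{y+U}\Big)^U,\qquad G(y)=\frac{\mathcal E(y)\,\omega(y)^{10}}y.$$
On the right half-plane $|y/(y+U)|<1$, so $|\omega(y)|\le\min\{2,U^2/|y|\}$. Treating $|y|\le1$ and $|y|\ge1$ separately, we get $|G(y)|=O(U^{-20})/(1+|y|^2)$ for $\operatorname{Re}y\ge U^{-2}$. Therefore
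$$\beta(z)=\frac1{2\pi i}\int_{\operatorname{Re}y=U^{-2}}e^{zy}G(y)\,dy$$
is real and continuous, with $|\beta(z)|=O(U^{-20})e^{z/U^2}$. Fubini's theorem and Cauchy's formula give the Laplace inversion identity $G(y)=\int_0^\infty e^{-zy}\beta(z)\,dz$ for real $y>U^{-2}$.

Let $\nu=U^{-10}-\beta$. It takes values in $[0,2U^{-10}]$ on $[0,U^2]$. Since $y\int_0^\infty e^{-zy}dz=1$,
$$P=Y+U^{-5}y-y\int_0^\infty e^{-zy}\nu(z)\,dz+\mathcal E\,(1-\omega^{10}).$$
For $1/U\le y\le U$, the last summand has absolute value at most $10\cdot2^{-U}$. Also $|\nu(z)|\le e^{zy/2}$, so the range $z>U^2$ contributes at most $2e^{-U/2}$. These two errors total less than $\zeta$. Taking $c_0=U^{-5}-\int_0^{U^2}\nu$ finishes the proof. □

This $P$ satisfies Lemma 3.2(a). On central inputs, $P\ge U^{-7}-\zeta\ge1/D$ and $|P-Y|\le2U^{-4}$. On the other inputs $|P-Y|\le D+2^w$, and (4) applies.

### 3.2 The gate construction

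We will realize $\Lambda$ by a random formula and then remove its fluctuations. For the second step we need the following fact.

**Lemma 3.4** *Let $p$ be a multilinear polynomial of degree at most $k$ on $\{0,1\}^{m'}$, where $m'\le m$, with some coefficient of absolute value at least $\delta$. Let $0\le b\le m'-2k$. Then $|p|\ge\delta D^{-2}$ on at least a $D^{-2}$ fraction of the points with Hamming weight in $[b,b+2k]$.*

**Proof:** Fix a point $z$ of weight $b+k$. Let $\delta'$ be the maximum of $|p|$ within distance $k$ of $z$. Expand $p$ in the variables that indicate disagreement with $z$. By Möbius inversion each coefficient has absolute value at most $2^k\delta'$. Each original coefficient is a signed sum of at most $D$ of these, so $\delta\le D^2\delta'$.

Thus every point of weight $b+k$ is within distance $k$ of a point with $|p|\ge\delta D^{-2}$. A ball of radius $k$ has at most $D$ points, so the band contains at least $\binom{m'}{b+k}/D$ such points. The same balls cover the band, so its size is at most $D\binom{m'}{b+k}$. □

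**Proof of Lemma 3.2:** A *trigger* $A$ is the set of values of $a$ independent uniform draws from $[m]$. Thus $\Pr_A[x^A=1]=2^{-a}y$. The $j$th draw repeats an earlier one with conditional probability at most $j/m$. So independent triggers satisfy
$$\mathbf E\,4^{a-|A|}\le U,\qquad\mathbf E\,2^{2a-|A\cup A'|}\le U.\tag{5}$$

*Step 1: random components.* Put $J=\mu c_02^a/(\lambda+\frac12)$. Then $D^{-51}\le J2^{-a}\le1$ and $J\ge D^{99}$. The gate is the OR of the following components, drawn from independent Poisson processes.

* *Main terms.* Take a Poisson number, with mean $\mu2^w$, of uniform terms of length $w$.
* *Pools.* Draw points $z\in[0,U^2]$ with intensity $\mu2^a\nu(z)$. For each, include $x^A\wedge\bigvee_\ell x^{A_\ell}$. Here all triggers are independent, and the number of $A_\ell$ is Poisson with mean $z2^a$.
* *Switches.* For each level $i=0,\dots,\lambda$, draw a Poisson number, with mean $J$, of pairs $(A,Z)$, where $A$ is a trigger. At level 0 let $Z=\emptyset$. At level $i\ge1$ let $Z$ be uniform among the subsets of $[m]\setminus A$ with $20di\le|Z|\le20di+2k$.

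A switch computes $x^A$ when it is *on*, and $x^A\wedge\bigvee_{\ell\in Z}x_\ell$ when it is *off*. The two states differ exactly on the subcube $Q=\{x:x_A=\mathbf 1,\ x_Z=\mathbf 0\}$. So high levels give very fine adjustments, although every term has length at most $w$.

Put
$$\kappa_i=2^{-a}D^{-20i},\qquad\rho_i=J\kappa_iD^{-17},\qquad u_j=\Pi\mathbf 1_{Q_j}.$$
Let $g^*$ be the formula in which level 0 is set by fair coins and all other switches are on. The number of its components satisfied by a given $x$ is Poisson with mean $\mu\Lambda(x)$. Let $\bar g^*$ be the average of $g^*$ over the coins alone.

*Step 2: a good outcome.* We claim that some outcome has all of the following properties. In (P3)–(P5), $i$ is any level and $j$ ranges over its switches.

* **(P1)** Lemma 3.2(b) holds for every setting of the switches.
* **(P2)** $\|\Pi((1-\bar g^*)e^{\mu P}-1)\|_2\le D^{-73}$.
* **(P3)** $\sum_j\Pr[Q_j]\le J\kappa_iD$ and $\sum_j\Pr[Q_j]^2\le J\kappa_i^2D$.
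* **(P4)** Let $Q_j'$ be the set of points of $Q_j$ that satisfy some other component when all switches are on. Then $\sum_j\Pr[Q_j']\le J\kappa_iD^{-47}$.
* **(P5)** Every polynomial of degree at most $k$ and norm at most $\rho_i$ equals $\sum_j\alpha_ju_j$ for some $\alpha_j\in[-\frac12,\frac12]$.

For (P1), Chebyshev's inequality bounds the number of main terms. A switch has weight at most $m2^{-|A|}$ in either state. The pools expand into at most $\mu2^{2a}U^{-6}$ terms in expectation. By (5), the resulting bound on the auxiliary weight has expectation at most $3\mu U^{-3}$. So (P1) fails with probability $O(U^{-2})$.

For (P2), we have $\mathbf E[1-g^*(x)]=e^{-\mu\Lambda(x)}$. By Lemma 3.3 and (4), the mean of $(1-g^*)e^{\mu P}-1$ has $L_1$ norm at most $3\zeta$. Let $B(x,x')$ be the expected number of components of $g^*$ satisfied by both $x$ and $x'$. Then
$$\mathrm{Cov}(g^*(x),g^*(x'))=e^{-\mu\Lambda(x)-\mu\Lambda(x')}\big(e^{B(x,x')}-1\big)\in[0,B(x,x')].$$
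The expected number of components of $g^*$ other than main terms is at most $\mu2^a$, and each implies its trigger. So (5) gives $\mathbf E_{x,x'}B\le\mu2^{-w}+\mu U2^{-a}\le D^{-150}$. Hence every Fourier coefficient of $g^*e^{\mu P}$ has variance at most $4D^{-150}$. Averaging over the coins does not increase these variances. By Markov's inequality, (P2) fails with probability $O(1/D)$.

For (P3), a switch of level $i$ has $\Pr[Q]\le2^{a-|A|}\kappa_i$. By (5), the two sums have expectations at most $JU\kappa_i$ and $JU\kappa_i^2$.

For (P4), turn all switches on. A central input then satisfies at most $2\mu\Lambda\le3\mu D$ components in expectation. Given one point of a Poisson process, the other points have the original distribution. So the sum in (P4) has expectation at most
$$J(3\mu D\cdot U\kappa_i+\zeta)\le J\kappa_iD^{-48}.$$
Markov's inequality shows that (P3) and (P4) fail with probability $O(U/D)$ per level.

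For (P5), call a switch *regular* if $|A|\ge a-2k$. A regular switch has $\kappa_iD^{-1/2}\le\Pr[Q]\le\kappa_iD^{1/2}$, and therefore $\|u\|_2\le\kappa_iD$.

Fix $q$ of degree at most $k$ with $\|q\|_2=1$. The function
$$p(A)=\mathbf E[q\mid x_A=\mathbf 1]=\sum_{S\subseteq A}\hat q(S)$$
is a polynomial in the indicator of $A$, with a coefficient of absolute value at least $D^{-1/2}$. Each set with size in $[a-2k,a]$ occurs as a trigger with probability at least
$$4^{-k}a!/m^a\ge D^{-1}\Big/\binom ma.$$
To see this, count the sequences that use prescribed elements of the set twice and the rest once. By Lemma 3.4, with probability at least $D^{-3}$ the switch is regular and $|p(A)|\ge D^{-5/2}$.

At levels $i\ge1$, apply Lemma 3.4 again to $Z\mapsto\mathbf E[q\mid Q]$, whose constant coefficient is $p(A)$. We conclude that at every level, with probability at least $D^{-5}$, the switch is regular and
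$$|\langle q,u\rangle|=\Pr[Q]\cdot|\mathbf E[q\mid Q]|\ge\kappa_iD^{-5}.$$

Let $\Gamma=\sum u_ju_j^{\mathsf T}$, summed over the regular switches of level $i$. We have just shown that $\mathbf E\Gamma$ has least eigenvalue at least $J\kappa_i^2D^{-15}$. The variance formula for Poisson sums gives $\mathbf E\|\Gamma-\mathbf E\Gamma\|_{\mathrm{Frob}}^2\le J(\kappa_iD)^4$. So, except with probability $4D^{34}/J$, the least eigenvalue of $\Gamma$ is at least $\frac12J\kappa_i^2D^{-15}$. In that case every unit $q$ satisfies
$$\frac12\sum_j|\langle q,u_j\rangle|\ge\frac{\langle q,\Gamma q\rangle}{2\kappa_iD}\ge\rho_i.$$
The left side is the support function of the convex set $\{\sum_j\alpha_ju_j:|\alpha_j|\le\frac12\}$. That set therefore contains the ball of radius $\rho_i$, which is (P5).

The failure probabilities sum to less than 1. Fix an outcome satisfying (P1)–(P5).

*Step 3: setting the switches.* We fix the levels in increasing order. Let $\bar g_i$ be the average of the formula when levels below $i$ have been fixed and the rest are set by fair coins. Let
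$$\Delta_i=\Pi\big((1-\bar g_i)e^{\mu P}-1\big).$$
We maintain the invariant $\|\Delta_i\|_2\le\rho_i$.

The functions $\bar g_0$ and $\bar g^*$ differ only on the subcubes of levels $i\ge1$. By (P3), these have total measure at most $2J\kappa_0D^{-19}$. Since $\rho_0\ge D^{-68}$, (P2) gives
$$\|\Delta_0\|_2\le D^{-73}+4J\kappa_0D^{-18.5}\le\rho_0.$$

Suppose the invariant holds at $i$. Use (P5) to write $\Delta_i=\sum_j\alpha_ju_j$. Draw independent bits $b_j$ with means $\frac12+\alpha_j$. By a variance computation and (P3), some choice of the bits satisfies
$$\Big\|\Delta_i-\sum_j(b_j-\tfrac12)u_j\Big\|_2\le\Big(\sum_j\|u_j\|_2^2\Big)^{1/2}\le\sqrt J\,\kappa_iD\le J\kappa_iD^{-48}.$$
Turn switch $j$ on exactly when $b_j=1$.

Now compare $\bar g_{i+1}-\bar g_i$ with $\sum_j(b_j-\frac12)\mathbf 1_{Q_j}$. Both vanish outside $\bigcup_jQ_j$, and both equal $b_j-\frac12$ on $Q_j\setminus Q_j'$. A point lying in several $Q_j$ lies in every corresponding $Q_j'$. So the two functions differ pointwise by at most $2\sum_j\mathbf 1_{Q_j'}$. Using (P3), (P4) and $|e^{\mu P}-1|\le2D^{-49}$, we get
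$$\Big\|(\bar g_{i+1}-\bar g_i)e^{\mu P}-\sum_j(b_j-\tfrac12)\mathbf 1_{Q_j}\Big\|_1\le J\kappa_iD^{-46}.$$
Since $\Delta_{i+1}=\Delta_i-\Pi((\bar g_{i+1}-\bar g_i)e^{\mu P})$, it follows that
$$\|\Delta_{i+1}\|_2\le J\kappa_i(D^{-48}+D^{-45})\le\rho_{i+1}.$$

After the last level, $g=\bar g_{\lambda+1}$ is a monotone DNF. It satisfies (b) by (P1), and (c) because $\rho_{\lambda+1}\le D^{-20\lambda}$. □

## 4 Hardness Amplification without New Variables

The formulas of Theorem 3.1 are almost always 0, so they are hard to learn only at very small error. Amplification by composition, as in [4], would increase the number of variables. Instead we combine independent targets on the *same* input.

**Lemma 4.1** *If $F$ is $\eta$-masked by $\psi$, then the OR of $L$ independent copies of $F$ is $L\eta$-masked by $1-(1-\psi)^L$.*

**Proof:** We have
$$\prod_{j=1}^L(1-F_j)-(1-\psi)^L=\sum_{j=1}^L(\psi-F_j)\,(1-\psi)^{L-j}\prod_{i<j}(1-F_i).$$
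The factor multiplying $\psi-F_j$ takes values in $[0,1]$ and is independent of $F_j$. Condition on it and absorb it into the test function $q$. Each summand then contributes at most $\eta$. □

Apply this to Theorem 3.1 and write $\theta=LK\mu$. If $\theta\le2D$, then $L\le2D^{42}$. We obtain a random monotone DNF $F_\theta$ that is $\eta$-masked by $\psi_\theta$, where
$$\eta=2^{-\lambda k/8},\qquad\psi_\theta=1-e^{-\theta\Psi^+}.\tag{6}$$
It has at most $1.1\theta2^w$ main terms and auxiliary weight at most $\theta/U$. All its terms have length at most $w$, so there are at most $1.2\theta2^w\le4^w$ of them. Also $\eta^{-1/3}=2^{\Omega(w\lambda/\log\lambda)}$ and $\eta^{1/3}\le2^{-w}$.

### 4.1 Proof of Theorem 1.1

Take $w=\lfloor\frac12\log s\rfloor$. Then (1) holds, $\lambda=\Theta(\log R)$, and $F_\theta$ has at most $s$ terms. By Lemma 2.2, it remains to choose $L$ so that $\psi_\theta$ has enough uncertainty.

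(a) At least half of all inputs have $\Psi(x)\in[1/D,D]$. For each such $x$, some power of two $L$ gives $\theta\Psi(x)\in[1,2)$, and then $\theta\in[1/D,2D]$. At most $2d+2$ powers of two arise in this way. One of them therefore gives
$$\mathrm{unc}(\psi_\theta)\ge\frac{e^{-2}}{4d+4}\ge\frac1w>\frac1{\log s}+\eta^{1/3}.$$

(b) Take $L=\lfloor(\ln2)/(K\mu)\rfloor$, so that $0\le\ln2-\theta\le D^{-40}$. Then $|\psi_\theta-\frac12|\le|\Psi-1|+D^{-40}$. We have $N\ge w^2$ and $1/U\le2^{-\lambda}\le2w/N$. So item 3 of Theorem 3.1 gives
$$\mathrm{unc}(\psi_\theta)-\eta^{1/3}\ge\tfrac12-O(w/\sqrt N).\qquad□$$

## 5 Learning Talagrand DNF Formulas

In this section $w=\log n$ and $n$ is sufficiently large.

### 5.1 The worst case

**Proof of Theorem 1.3:** Take $N=\lfloor w^2/2\rfloor$. Then $\lambda=\Theta(\log w)$ and $U=2^{\Omega(w/\log w)}$. Choose $\theta$ as in part (b) above.

By Theorem 3.1, $\mathbf E\Psi^+\ge0.9$ and $\|\Psi\|_2=O(1)$. The Paley–Zygmund inequality gives $\Pr[\Psi\ge\frac12]=\Omega(1)$. By Chebyshev's inequality, $\Pr[\frac12\le\Psi\le C']=\Omega(1)$ for a large enough constant $C'$. Hence $\mathrm{unc}(\psi_\theta)\ge2\epsilon_0$ for an absolute constant $\epsilon_0>0$.

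The main terms of $F_\theta$ already have length $w$, and there are at most $(1.1\ln2)n<0.8n$ of them. We pad the auxiliary terms using the remaining $w^2-N$ variables. Call an assignment $z$ to these variables *heavy* if its fraction of ones is at least $\frac12-w^{-1/4}$. By Hoeffding's inequality, all but an $e^{-w^{3/2}}$ fraction of assignments are heavy.

For $\ell\le w$, a heavy $z$ satisfies a uniform term of length $\ell$ with probability at least
$$\big(\tfrac12-w^{-1/4}-2/w\big)^\ell\ge2^{-\ell}e^{-3w^{3/4}}.$$
By random choice and a union bound over $z$, there is a monotone DNF $G_\ell$ that accepts every heavy $z$ and has at most $2^\ell e^{4w^{3/4}}$ terms, each of length exactly $\ell$.

Replace each auxiliary term $x^T$ by $x^T\wedge G_{w-|T|}(z)$ and expand. All terms now have length exactly $w$. The number of padded terms is at most
$$\sum_T2^{w-|T|}e^{4w^{3/4}}\le ne^{4w^{3/4}}/U=o(n).$$
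Repeating terms as needed gives a Talagrand DNF.

This formula agrees with $F_\theta$ whenever $z$ is heavy. So it is $(\eta+e^{-w^{3/2}})$-masked by $\psi_\theta$, with $\eta$ as in (6). Lemma 2.2 gives the lower bound $2^{\Omega(w\log w/\log\log w)}$. □

### 5.2 The average case

**Proof of Theorem 1.4:** Let $\ell_0$ be the least integer with $\binom{w^2}{\ell_0}\ge n^9$. Then $\ell_0\le w$ and $\binom{w^2}{\ell_0}\le w^2n^9$.

To *test* a set $S$, estimate $\hat f(S)$ with tolerance $n^{-3}/8$, and keep $S$ if the estimate is at least $n^{-3}/4$. By Parseval's identity, at most $64n^6$ sets are ever kept. The algorithm has three steps.

1. Test all sets of size $\ell_0$.
2. For $\ell=\ell_0,\dots,w-1$, test every one-element extension of every kept set of size $\ell$.
3. For each kept $T$ of size $w$, estimate $\Pr[x^T=1,\ f=0]$ with tolerance $\tau=\epsilon/(128n^6)$. Output the OR of those $x^T$ whose estimate is at most $\tau$.

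The running time is polynomial, and the false positives have measure at most $\epsilon$. Every term of $f$ that reaches Step 3 is retained. It suffices to show that all of them reach it.

The terms $T_1,\dots,T_n$ are distinct except with probability $n^{-\omega(1)}$. Let $p_i$ be the probability that $x$ satisfies $T_i$ and no other term, and let $X_i=\sum_{j\ne i}2^{-|T_j\setminus T_i|}$. Decreasing events are positively correlated, by Harris's inequality. So when the terms are distinct,
$$p_i\ge2^{-w}\prod_{j\ne i}\big(1-2^{-|T_j\setminus T_i|}\big)\ge2^{-w}4^{-X_i}.$$
Given $T_i$, the variable $X_i$ is a sum of independent variables in $[0,1]$. Its mean is at most $e$, by (3) with $w^2$ in place of $m$. The Chernoff bound gives $\Pr[X_i\ge w]\le(e^2/w)^w\le n^{-2}$. Thus all $p_i\ge n^{-3}$ with probability $1-O(1/n)$.

Let $f_i$ be $f$ with the term $T_i$ deleted. The difference $f-f_i$ is supported on inputs satisfying $T_i$. Therefore
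$$\hat f(S)=\hat f_i(S)+p_i\qquad\text{for every }S\subseteq T_i.$$
Order $T_i$ at random. Its prefix $S$ of length $\ell\in[\ell_0,w]$ is a uniform $\ell$-set independent of $f_i$. By Parseval's identity and Markov's inequality,
$$\Pr\big[|\hat f_i(S)|\ge n^{-3}/2\big]\le4n^6/n^9.$$
Take a union bound over $i$ and $\ell$. With probability $1-O(1/n)$, every such prefix has $\hat f(S)\ge n^{-3}/2$. In that case every prefix is tested and kept, and all terms reach Step 3. □
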